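# WHAT THE ZIGZAG KNOWS: SUPPORT IDENTIFICATION FROM THE VERTICES OF HARMONIC-STEP FRANK–WOLFE, UNDER SECOND-ORDER CONDITIONS AND WITHOUT STRICT COMPLEMENTARITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classic Frank–Wolfe algorithm is the standard example of a method that fails to identify the support of a solution. We show that its sequence of selected vertices can identify the support exactly, even when strict complementarity fails. Suppose that the iterates, with steps $1/(k+2)$, converge to a point of a polytope at which a possibly nonconvex $C^2$ objective satisfies the second-order sufficient condition. Then vertices outside the minimal face of that point are selected only finitely often. With exact or Armijo line search the same holds, unless the iterates eventually lie in the face exposed by the limiting gradient. For quadratic objectives and steps $1/(k+2)$, convergence to an arbitrary local minimizer suffices: on the simplex, the vertices selected infinitely often form exactly the support of a local minimizer. For the same steps and strongly convex objectives with Lipschitz Hessian on the simplex, we bound the total number of wrong selections explicitly. This bound is independent of the dimension, the multipliers, and the size of the nonzero coordinates. Examples show why the hypotheses are needed.

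**Key words.** Frank–Wolfe algorithm, support identification, degeneracy, copositivity, perceptron cycling theorem

**AMS subject classifications.** 65K05, 90C20, 90C30

## 1. Introduction

When a smooth function is minimized over the simplex, the support of the solution is often the object of interest. Once it is known, the inequality constraints can be discarded. It is therefore useful to know which algorithms find it in finitely many iterations.

Results of this kind go back to Bertsekas [4] for gradient projection and to Guélat and Marcotte [17] for Frank–Wolfe with away steps. Bomze, Rinaldi, and Rota Bulò [7] treated the away-step (AFW) and pairwise (PFW) variants for nonconvex objectives. They showed that, if the iterates converge to $\bar x$, their supports $S_k$ eventually satisfy

$$\bar S\subseteq S_k\subseteq S_0. \tag{1.1}$$

Here $\bar S$ is the support of $\bar x$, and $S_0$ is the set of indices with zero multiplier. Inclusions of this type are also what is available for projection and proximal methods [9, 13]. They determine $\bar S$ only under strict complementarity, that is, when $\bar S=S_0$. The explicit bounds in [8, 15] concern $S_0$ as well, and they blow up as the smallest positive multiplier tends to zero. In degenerate problems, the usual remedy is to add an estimator based on an error bound and a vanishing threshold [12].

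The classic algorithm [14] need not even satisfy (1.1), because a step shorter than one removes no vertex from the support [7, Example 4.1]. In this paper we look instead at the vertices it *selects*. It is immediate that they eventually have indices in $S_0$. We prove that they also separate $\bar S$ from $S_0\setminus\bar S$, with no threshold and no change to the algorithm. Our results are as follows.

- **Smooth objectives (Theorem 4.3).** Let the iterates converge to a point satisfying the second-order sufficient condition. With the harmonic steps $1/(k+2)$, there is a $W$ such that, on the simplex, every sufficiently late block of $W$ iterations uses exactly the vertices in $\bar S$. With exact line search, Armijo line search, or short steps, the same is true whenever (1.1) fails.
- **Quadratic objectives (Theorem 4.5).** With harmonic steps, the limit may be any local minimizer, isolated or not. The vertices selected infinitely often are then the support of a local minimizer. For convex quadratics no convergence assumption is needed.
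- **Explicit bounds (Theorem 4.6).** Take harmonic steps and a strongly convex quadratic on the simplex with condition number $\kappa$. If the solution has $s$ nonzero coordinates, at most $5(4\kappa s)^{(s+1)/2}$ iterations ever select a wrong vertex. A second bound is polynomial in $\kappa$, $s$, and the reciprocal of the smallest nonzero coordinate. Both extend to objectives with Lipschitz Hessian.

By contrast, there is a convex quadratic with a unique minimizer on which no infinite run of AFW or PFW identifies the support (Example 4.1). The reason for the difference is the very defect of the classic method. It never removes weight, so each wrong selection leaves a permanent trace. We show that there is room for only finitely many such traces.

The closest precursor is the perceptron cycling theorem of Block and Levin [5]; see also [1, 2]. It was applied to herding in [16]. For a positive definite quadratic and harmonic steps, it already implies the boundedness statement in Proposition 4.2. What we add is the consequence for identification, the treatment of nonquadratic objectives and line searches, a version for forms that are only copositive, and dimension-free constants. As a by-product, we remove strict complementarity from the $O(1/k^2)$ rate for open-loop steps on polytopes [3, 19], under the hypotheses of Theorem 4.3 on the objective and the limit.

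Section 2 fixes the setting and section 3 describes the algorithm. Section 4 contains the results and examples. Section 5 concludes, and two auxiliary facts are proved in the appendix.

## 2. Preliminary analysis of the problem

We consider

$$\min_{x\in P} f(x),\qquad P=\operatorname{conv}\{v_i: i\in I\}\subset\mathbb R^n, \tag{2.1}$$

where $I$ is finite and $f$ is $C^2$ on a neighborhood of $P$. We call the $v_i$ vertices, although they need not be extreme points. Let $D$ be the diameter of $P$, and let $L>0$ bound $\|\nabla^2f\|$ on $P$. The main case is the simplex $\Delta$, where $v_i=e_i$. The all-ones vector is denoted by $e$.

Fix $\bar x\in P$, and let $F$ be the face containing $\bar x$ in its relative interior. Put

$$a_i=v_i-\bar x,\qquad \lambda_i=\nabla f(\bar x)^\top a_i,\qquad \bar S=\{i:v_i\in F\},\qquad S_0=\{i:\lambda_i=0\}.$$

On $\Delta$, the set $\bar S$ is the support of $\bar x$. We call an index outside $\bar S$ *wrong*. The point $\bar x$ is stationary if all $\lambda_i\ge0$, and then $\bar S\subseteq S_0$.

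With $H=\nabla^2f(\bar x)$, we write

$$\langle w,z\rangle=w^\top Hz,\qquad q(w)=\langle w,w\rangle .$$

This form may be indefinite. The critical cone is $K=\operatorname{cone}\{a_i:i\in S_0\}$. At any local minimizer, $q\ge0$ on $K$. The corresponding sufficient condition is the following.

**Assumption 2.1.** The point $\bar x$ is stationary, and there is $\mu>0$ with $q(w)\ge\mu\|w\|^2$ for all $w\in K$.

We also record two standard facts about faces of polytopes.

**Observation 2.1.** The cone generated by $\{a_i:i\in\bar S\}$ is the subspace parallel to $F$. Since $F$ is exposed, there is a vector $\ell$ with $\ell^\top a_i=0$ for $i\in\bar S$ and $\ell^\top a_i\ge1$ for $i\notin\bar S$.

## 3. The classic Frank–Wolfe algorithm

Ties in step 3 below may be broken arbitrarily.

**Algorithm 3.1** Classic Frank–Wolfe.

```
1  Take x^0 in P
2  For k = 0, 1, ...
3      Select i_k minimizing ∇f(x^k)ᵀ v_i over i in I
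4      Put d^k = v_{i_k} − x^k and choose α_k in (0, 1]
5      Put x^{k+1} = x^k + α_k d^k
6  End for
```

The gap is $G_k=-\nabla f(x^k)^\top d^k\ge0$. Step 3 gives $\nabla f(x^k)^\top a_{i_k}\le0$. Hence, if $\bar x$ is stationary,

$$\nabla f(x^k)\to\nabla f(\bar x)\quad\Longrightarrow\quad i_k\in S_0\ \text{ for all large }k. \tag{3.1}$$

### 3.1. Computation of the step size

The *harmonic rule* is $\alpha_k=1/(k+2)$. It is run without a stopping test. We also consider three *line-search rules*, for which the algorithm stops if $G_k=0$:

- exact line search, where $\alpha_k$ minimizes $f(x^k+\alpha d^k)$ over $[0,1]$;
- Armijo line search with $\gamma,\delta\in(0,1)$, where $\alpha_k$ is the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that $f(x^k+\alpha d^k)\le f(x^k)-\gamma\alpha G_k$;
- the short step $\alpha_k=\min\{1,G_k/(L\|d^k\|^2)\}$.

For convex $f$, it is standard that $f(x^k)\to\min_Pf$ under all these rules, and also for $\alpha_k=2/(k+2)$. The iterates then converge if the minimizer is unique, although they need not converge otherwise [6].

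**Proposition 3.1.** *For each line-search rule there are $c>0$ and $\omega_0\in(0,2)$ such that, whenever $\alpha_k<1$,*

$$\alpha_k\ge cG_k\qquad\text{and}\qquad \alpha_k\,(d^k)^\top\nabla^2f(\xi^k)\,d^k\le\omega_0G_k \tag{3.2}$$

*for some $\xi^k$ on the segment $[x^k,x^{k+1}]$. Moreover, $\alpha_k=1$ occurs only finitely often.*

*Proof.* For exact line search, the derivative along $d^k$ vanishes at $x^{k+1}$. The mean value theorem gives $G_k=\alpha_k(d^k)^\top\nabla^2f(\xi^k)d^k$, so $c=1/(LD^2)$ and $\omega_0=1$ work. The same constants work for the short step.

For the Armijo rule, apply Taylor's formula to the accepted step to get $\omega_0=2(1-\gamma)$. Applying it to the rejected step $\alpha_k/\delta$ gives $c=2\delta(1-\gamma)/(LD^2)$.

A unit step ends at a vertex. Since $f$ decreases strictly, this happens at most once per vertex. ∎

### 3.2. Weights and tail averages

We study infinite runs in which $\alpha_k<1$ from some index on. Let $T$ equal one at the first such index, and from there define

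$$T_{k+1}=\frac{T_k}{1-\alpha_k},\qquad \tau_k=T_{k+1}-T_k=\frac{\alpha_kT_k}{1-\alpha_k}.$$

Sums and maxima of the $\tau_j$ also start at that index. The iteration becomes

$$T_{k+1}(x^{k+1}-\bar x)=T_k(x^k-\bar x)+\tau_k a_{i_k}. \tag{3.3}$$

Thus $\tau_k$ is the weight that iteration $k$ gives permanently to its vertex. For the harmonic rule, $T_k=k+1$ and $\tau_k=1$. For $l<k$ we define the *tail average*

$$x^{l,k}=\frac{T_kx^k-T_lx^l}{T_k-T_l}=\frac1{T_k-T_l}\sum_{j=l}^{k-1}\tau_jv_{i_j}\in P.$$

## 4. Identification results

### 4.1. An energy estimate

Along (3.3), the form $q$ may increase at infinitely many iterations. The next lemma shows that its net growth can be charged to the wrong selections alone.

**Lemma 4.1.** *Let $\langle\cdot,\cdot\rangle$ be a symmetric bilinear form on a finite-dimensional space, with quadratic form $q$. Let $\mathcal A$ and $\mathcal B$ be nonempty finite sets of vectors. Assume that $Z=\operatorname{cone}\mathcal B$ is a subspace on which $q$ is positive definite, and let $\omega\in[0,2)$. There is a constant $C$, depending only on these data, with the following property.*

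*Let $\theta\ge0$, $w^0=0$, and $w^{k+1}=w^k+\tau_ka^k$ with $\tau_k\ge0$ and $a^k\in\mathcal A$. Suppose that, for all $k<N$,*

$$\langle w^k,a^k\rangle\le\langle w^k,z\rangle+\theta\quad\text{for all }z\in\mathcal B, \tag{4.1}$$

$$\tau_k\,q(a^k)\le-\omega\langle w^k,a^k\rangle+\theta. \tag{4.2}$$

*Then*

$$q(w^N)\le C\theta(\theta+U_N),\qquad\text{where } U_N=\sum_{k<N,\ a^k\notin Z}\tau_k .$$

*Proof.* Put $|z|=\sqrt{q(z)}$ for $z\in Z$. Let $\Pi$ be the projection onto $Z$ that is orthogonal for the form, and let $m_k=-\langle w^k,a^k\rangle$. The set $\operatorname{conv}\mathcal B$ contains $\{z\in Z:|z|\le r\}$ for some $r>0$. So (4.1) gives

$$m_k\ge r|\Pi w^k|-\theta. \tag{4.3}$$

By (4.2) and (4.3),

$$q(w^{k+1})-q(w^k)=\tau_k\big(\tau_kq(a^k)-2m_k\big)\le\tau_k\big(\theta-(2-\omega)m_k\big)\le3\theta\tau_k. \tag{4.4}$$

Suppose that $a^k\in Z$ and that $q$ increases at step $k$. Then $a^k\ne0$ and $m_k<\theta':=\theta/(2-\omega)$. It follows that $|\Pi w^k|\le(\theta+\theta')/r$ and $\tau_k|a^k|^2\le2\theta'$. Let $\sigma>0$ be a lower bound for $|a|$ over the nonzero $a\in\mathcal A\cap Z$. We obtain

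$$|\Pi w^{k+1}|\le\rho:=\frac{\theta+\theta'}{r}+\frac{2\theta'}{\sigma}. \tag{4.5}$$

Now consider

$$V(w)=q(w-\Pi w)+\max\{|\Pi w|^2,\rho^2\}=q(w)+\big(\rho^2-|\Pi w|^2\big)_+ . \tag{4.6}$$

If $a^k\in Z$, the vector $w-\Pi w$ does not change. Either $|\Pi w|$ does not increase, or (4.5) holds. In both cases $V$ does not increase.

If $a^k\notin Z$, we use the second expression in (4.6). The function $z\mapsto(\rho^2-|z|^2)_+$ is $2\rho$-Lipschitz. By (4.4), $V$ therefore increases by at most $(3\theta+2\rho|\Pi a^k|)\tau_k$.

Finally, $q\le V$, $V(0)=\rho^2$, and $\rho$ is a fixed multiple of $\theta$. Summing over $k<N$ proves the claim. ∎

### 4.2. Support identification in finite time

Under Assumption 2.1, the energy grows at least quadratically with the wrong weight. Lemma 4.1 allows only linear growth. Comparing the two gives the next result.

**Proposition 4.2.** *Let an infinite run of Algorithm 3.1 converge to a point $\bar x$ satisfying Assumption 2.1, with $\alpha_k<1$ for large $k$. Put $t_k=0$ if a line-search rule is used, and $t_k=\max_{j<k}\tau_j$ for any other step sizes. Then there is a constant $C$ such that, for all large $k$,*

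$$T_k\|x^k-\bar x\|+\sum_{j<k,\ i_j\notin\bar S}\tau_j\le C(1+t_k). \tag{4.7}$$

*Proof.* We use Lemma 4.1 with $\mathcal A=\{a_i:i\in S_0\}$ and $\mathcal B=\{a_i:i\in\bar S\}$. We fix $\omega\in(\omega_0,2)$ for a line-search rule and $\omega=0$ otherwise.

Any sequence as in the lemma lies in $K$. By Observation 2.1 it also satisfies $U_N\le\ell^\top w^N$. Hence

$$\mu\|w^N\|^2\le C\theta\big(\theta+\|\ell\|\,\|w^N\|\big),$$

and so

$$\|w^N\|\le C_1\theta, \tag{4.8}$$

with $C_1>0$ independent of the sequence, of $N$, and of $\theta$. Put $\varepsilon=1/(4(1+D)C_1)$.

*Step 1: choice of a starting index.* Write $a^k=a_{i_k}$. Choose $k_0$ such that, for $k\ge k_0$, we have $i_k\in S_0$, $\alpha_k<1$, and

$$\|\nabla f(x^k)-\nabla f(\bar x)-H(x^k-\bar x)\|\le\varepsilon\|x^k-\bar x\|,\qquad L\|x^k-\bar x\|\le\varepsilon .$$

For a line-search rule we also require

$$\tau_k\,q(a^k)\le\omega T_kG_k\qquad(k\ge k_0). \tag{4.9}$$

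This is trivial when $a^k=0$. Along the other iterations, $q(a^k)$ and $\|d^k\|$ eventually stay away from zero. Along them, convergence of $(x^k)$ gives

$$\alpha_k\to0\qquad\text{and}\qquad (d^k)^\top\nabla^2f(\xi^k)d^k/q(a^k)\to1.$$

So (4.9) follows from (3.2) for $k_0$ large.

*Step 2: verification of (4.1) and (4.2).* Put

$$b=T_{k_0}(x^{k_0}-\bar x),\qquad w^k=\sum_{j=k_0}^{k-1}\tau_ja^j,\qquad \Lambda=\nabla f(\bar x)^\top b\ge0 .$$

By (3.3), $T_k(x^k-\bar x)=b+w^k$, and therefore

$$T_k\nabla f(\bar x)^\top(x^k-\bar x)=\Lambda\qquad(k\ge k_0). \tag{4.10}$$

We can also write

$$T_k\big(\nabla f(x^k)-\nabla f(\bar x)\big)=Hw^k+\eta^k,\qquad\|\eta^k\|\le(L+\varepsilon)\|b\|+\varepsilon\|w^k\|.$$

For $j\in\bar S$ we have $\lambda_j=\lambda_{i_k}=0$. The selection rule thus gives

$$\langle w^k,a^k-a_j\rangle\le D\|\eta^k\|.$$

Moreover,

$$T_kG_k=\Lambda-\langle w^k,a^k\rangle+\langle w^k,x^k-\bar x\rangle-(\eta^k)^\top d^k\le\Lambda-\langle w^k,a^k\rangle+\varepsilon\|w^k\|+D\|\eta^k\|.$$

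Fix $N>k_0$ and let $W_N=\max_{k_0\le k\le N}\|w^k\|$. For a line-search rule, combine the last inequality with (4.9). Otherwise use $\tau_kq(a^k)\le LD^2t_N$. In both cases (4.1) and (4.2) hold for $k_0\le k<N$ with

$$\theta=C_0+LD^2t_N+2(1+D)\varepsilon W_N,$$

where $C_0$ does not depend on $N$.

*Step 3: conclusion.* Apply (4.8) at every index up to $N$. This gives

$$W_N\le C_1(C_0+LD^2t_N)+\tfrac12W_N,$$

so $W_N=O(1+t_N)$. The wrong weight between $k_0$ and $N$ is at most $\ell^\top w^N$, and (4.7) follows. ∎

We say that a run *identifies $\bar S$ through its vertices* if there are $\bar k$ and $C$ such that, for all $k>l\ge\bar k$,

$$i_l\in\bar S,\qquad\|x^k-\bar x\|\le\frac Ck,\qquad\|x^{l,k}-\bar x\|\le\frac C{k-l}. \tag{4.11}$$

In that case $x^{l,k}\in F$, so $|f(x^{l,k})-f(\bar x)|=O((k-l)^{-2})$. Also, there is a $W$ such that $x^{l,l+W}$ lies in the relative interior of $F$ for all $l\ge\bar k$. On the simplex this means

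$$\{i_l,i_{l+1},\dots,i_{l+W-1}\}=\bar S\qquad\text{for every }l\ge\bar k .$$

**Theorem 4.3.** *Let an infinite run of Algorithm 3.1 converge to a point $\bar x$ satisfying Assumption 2.1.*

(a) *With the harmonic rule, the run identifies $\bar S$ through its vertices.*

(b) *With a line-search rule, either $x^k\in\operatorname{conv}\{v_i:i\in S_0\}$ for all large $k$, or the run identifies $\bar S$ through its vertices.*

*On the simplex, the first alternative in* (b) *is* (1.1).

*Proof.* In both cases the right-hand side of (4.7) is bounded. It suffices to show that $\tau_k\ge\tau$ for some $\tau>0$ and all large $k$. Indeed, (4.7) then leaves room for only finitely many wrong indices. We also get $T_k-T_l\ge\tau(k-l)$ for large $l$. The two estimates in (4.11) then follow from (4.7) and

$$(T_k-T_l)(x^{l,k}-\bar x)=T_k(x^k-\bar x)-T_l(x^l-\bar x).$$

In case (a), $\tau_k=1$.

In case (b), consider $\Lambda$ from (4.10). If $\Lambda=0$, the first alternative holds. If $\Lambda>0$, then (4.10) forces $T_k\to\infty$. By (4.7),

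$$T_kG_k\ge T_k\nabla f(x^k)^\top(x^k-\bar x)\ge\Lambda-LT_k\|x^k-\bar x\|^2\ge\Lambda-\frac{LC^2}{T_k}.$$

Proposition 3.1 now gives $\tau_k\ge\alpha_kT_k\ge c\Lambda/2$ for large $k$. ∎

The most common open-loop rule has growing weights. It behaves as follows.

**Corollary 4.4.** *Let $\alpha_k=2/(k+2)$, and let the iterates converge to a point $\bar x$ satisfying Assumption 2.1. Then $\|x^k-\bar x\|=O(1/k)$ and $f(x^k)-f(\bar x)=O(1/k^2)$. The first $k$ iterations contain $O(\log k)$ wrong selections.*

*Proof.* For $k\ge1$ we have $T_k=k(k+1)/2$ and $\tau_k=k+1$. The first claim is (4.7). The second follows from the first, (4.10), and Taylor's formula. By (4.7), the number of wrong selections between $k/2$ and $k$ is bounded, which gives the third. ∎

### 4.3. Quadratic objectives with arbitrary local minimizers

At a general local minimizer, $q$ is only nonnegative on $K$, and it may vanish on a nonconvex set of directions. Lemma 4.1 then gives no bound on $w^k$ by itself. For quadratic objectives we can still describe the set

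$$R=\{i\in I: i_k=i\text{ for infinitely many }k\}.$$

**Theorem 4.5.** *Let $f$ be quadratic and use the harmonic rule. Assume one of the following:*

- *the iterates converge to a local minimizer $\bar x$;*
- *$f$ is convex, and $\bar x$ is any accumulation point.*

*Then, arbitrarily close to $\bar x$, there is a local minimizer $\hat x=\sum_{i\in R}c_iv_i$ with $f(\hat x)=f(\bar x)$, all $c_i>0$, and $\sum_{i\in R} c_i=1$. On the simplex, $R$ is thus exactly the support of $\hat x$.*

*Moreover, $f$ is convex on $\operatorname{conv}\{v_i:i\in R\}$, and $f(x^{l,k})-f(\bar x)=O((k-l)^{-2})$ uniformly for $k>l$ and $l$ large.*

*Proof.* In both cases $\bar x$ is a local minimizer and $\nabla f(x^k)\to\nabla f(\bar x)$. In the convex case this holds because the gradient is constant on the solution set. By (3.1), $R\subseteq S_0$. Since $x^k$ is the average of $x^0,v_{i_0},\dots,v_{i_{k-1}}$, we also have

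$$\bar x\in\operatorname{conv}\{v_i:i\in R\}. \tag{4.12}$$

*Step 1: the geometry.* Let $E$ be the quotient of $\operatorname{span}\{a_i:i\in R\}$ by the subspace of its vectors that are $\langle\cdot,\cdot\rangle$-orthogonal to the whole span. The form is well defined and nondegenerate on $E$. We keep the notation $a_i$ for the classes in $E$, and put

$$\mathcal A=\{a_i:i\in R\},\qquad K_R=\operatorname{cone}\mathcal A,\qquad Z=K_R\cap(-K_R),\qquad\mathcal B=\mathcal A\cap Z.$$

The definition of $Z$ gives, for coefficients $c_i\ge0$,

$$\sum_{i\in R}c_ia_i\in Z\quad\Longrightarrow\quad a_i\in Z\ \text{ whenever }c_i>0. \tag{4.13}$$

By (4.12) and (4.13), $\mathcal B$ is nonempty and $\operatorname{cone}\mathcal B=Z$.

We have $q\ge0$ on $K_R$. Suppose that $z\in Z$ and $q(z)=0$. For each $a\in\mathcal A$ and all real $t$,

$$0\le q(a+tz)=q(a)+2t\langle a,z\rangle .$$

So $z$ is orthogonal to $E$, that is, $z=0$. Hence $q$ is positive definite on $Z$.

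*Step 2: the energy.* Choose $k_0$ such that $i_k\in R$ for $k\ge k_0$. Define $b$ and $w^k$ as in the proof of Proposition 4.2. Since $f$ is quadratic,

$$T_k(\nabla f(x^k)-\nabla f(\bar x))=H(b+w^k).$$

So (4.1) and (4.2) hold in $E$ with $\omega=0$ and $\theta=D\|Hb\|+LD^2$.

Let $J=\{i\in R:a_i\notin Z\}$. For $i\in J$, let $u_i^k$ count the selections of $i$ at iterations $k_0,\dots,k-1$. Lemma 4.1 gives a constant $C$ with

$$q(w^k)\le C(1+e^\top u^k). \tag{4.14}$$

*Step 3: $J$ is empty.* Suppose not. With $\Pi$ the orthogonal projection onto $Z$, define

$$M_{ij}=\langle a_i-\Pi a_i,\ a_j-\Pi a_j\rangle\qquad(i,j\in J).$$

The vectors $a_i-\Pi a_i$ lie in $K_R$, so $M$ is copositive. All coordinates of $u^k$ tend to infinity, and

$$(u^k)^\top Mu^k=q(w^k-\Pi w^k)\le q(w^k)\le C(1+e^\top u^k).$$

Proposition A.1 provides $c\ge0$, $c\ne0$, with $Mc=0$.

The vector $\sum_{i\in J}c_i(a_i-\Pi a_i)$ is then orthogonal to every $a_j-\Pi a_j$ with $j\in J$. It is also orthogonal to $Z$. Together these span $E$, so the vector is zero. Thus $\sum_{i\in J}c_ia_i\in Z$, contradicting (4.13).

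*Step 4: conclusion.* We now have $K_R=Z=E$, so $q$ is positive definite on $E$. This proves the convexity statement. By (4.14), $w^k$ is bounded in $E$. The rate follows from

$$f(x^{l,k})-f(\bar x)=\frac{q(w^k-w^l)}{2(k-l)^2}.$$

Since $-\sum_{i\in R}a_i\in K_R$, some convex combination $\sum_{i\in R}\tilde c_ia_i$ with all $\tilde c_i>0$ vanishes in $E$. Put $\tilde x=\sum_{i\in R}\tilde c_iv_i$. Then

$$\nabla f(\bar x)^\top(\tilde x-\bar x)=0\qquad\text{and}\qquad q(\tilde x-\bar x)=0,$$

so $f$ is constant on $[\bar x,\tilde x]$. For small $t>0$, the point $\hat x=(1-t)\bar x+t\tilde x$ is therefore a local minimizer. By (4.12) it has the required representation. ∎

### 4.4. Explicit bounds on the number of wrong selections

The constant in Lemma 4.1 depends on how close $\bar x$ is to the relative boundary of $F$. For strongly convex problems on the simplex, this dependence can be removed too. We use a maximum of shifted squared distances to subspaces. This device comes from the Lipschitz theory of polyhedral stop operators and Skorokhod maps [10, 18].

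**Theorem 4.6.** *Let $P=\Delta$. Assume that $\mu I\preceq\nabla^2f\preceq LI$ on $\Delta$ with $\mu>0$, and that $\nabla^2f$ is $L_2$-Lipschitz on $\Delta$. Let $\bar x$ be the minimizer, and put*

$$s=|\bar S|,\qquad\bar x_{\min}=\min_{j\in\bar S}\bar x_j,\qquad\kappa=L/\mu,\qquad\Gamma=1+\kappa^2L_2/L,$$

$$B=\Gamma\cdot\min\Big\{5\,(4\kappa s)^{(s+1)/2},\ \frac{40\,\kappa^{3/2}s}{\bar x_{\min}}\Big\}.$$

*Run Algorithm 3.1 with the harmonic rule from any $x^0\in\Delta$. Let $N_i^k$ be the number of selections of $i$ in the first $k$ iterations. Then, for every $k$,*

$$\sum_{i\notin\bar S}N_i^k\ \le\ \sum_{j\in\bar S}|N_j^k-k\bar x_j|\ \le\ B .$$

*Proof.* Scale $f$ so that $L=1$. The norm $|w|=\sqrt{q(w)}$ then satisfies $\|w\|/\sqrt\kappa\le|w|\le\|w\|$. All projections below are orthogonal for this norm.

Put $w^k=N^k-k\bar x$ and $U_k=\sum_{i\notin\bar S}N_i^k$. Since $e^\top w^k=0$,

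$$U_k\le\sum_{j\in\bar S}|w_j^k|\le\sqrt s\,\|w^k\|. \tag{4.15}$$

We have $(k+1)(x^k-\bar x)=x^0-\bar x+w^k$. By Proposition A.2,

$$\big\|(k+1)(\nabla f(x^k)-\nabla f(\bar x))-Hw^k\big\|\le\sqrt2+L_2\kappa^2 .$$

For $j\in\bar S$ we have $\lambda_{i_k}\ge0=\lambda_j$. With $\theta=4\Gamma$, the selection rule therefore gives

$$\langle w^k,e_{i_k}-e_j\rangle\le\theta-2\qquad(j\in\bar S). \tag{4.16}$$

We shall prove

$$|w^k|^2\le\rho^2+4\rho U_k \tag{4.17}$$

for each of the two values

$$\rho=\theta(4\kappa s)^{(s-1)/2}\qquad\text{and}\qquad\rho=2\theta\sqrt\kappa/\bar x_{\min}.$$

This suffices. Indeed, (4.15) and (4.17) give $\|w^k\|^2\le\kappa\rho^2+4\kappa\rho\sqrt s\,\|w^k\|$. Hence $\sqrt s\,\|w^k\|\le5\kappa s\rho$, and the two values of $\rho$ give the two terms in $B$.

*First value.* Let $\mathcal F$ be the family of subspaces spanned by subsets of $\{e_i-e_j:i,j\in\bar S\}$, including $\{0\}$. Each $A\in\mathcal F$ corresponds to a partition of $\bar S$. It consists of the vectors supported on $\bar S$ with zero sum on every block.

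Let $a=e_i-e_j\notin A$ with $i,j\in\bar S$. Then $i$ and $j$ lie in different blocks, say of sizes $n_1$ and $n_2$. The squared Euclidean distance from $a$ to $A$ is $1/n_1+1/n_2\ge4/s$. Therefore

$$|a-\Pi_Aa|\ge2/\sqrt{\kappa s}. \tag{4.18}$$

Put $\beta=2\sqrt{\kappa s}$ and $\rho_m=\theta(\beta^m-1)$, and define

$$V(w)=\max_{A\in\mathcal F}\big\{|w-\Pi_Aw|^2+\rho_{\dim A}^2\big\}.$$

Since $\dim A\le s-1$, we have $V(0)\le\rho^2$. Taking $A=\{0\}$ shows that $V(w)\ge|w|^2$.

Split the step

$$w^{k+1}-w^k=\sum_{j\in\bar S}\bar x_j(e_{i_k}-e_j)$$

into consecutive segments. The $j$th segment has velocity $a=e_{i_k}-e_j$ and duration $\bar x_j$. Each point $w$ on it satisfies $\|w-w^k\|\le\sqrt2$, so (4.16) gives $\langle w,a\rangle\le\theta$.

The right derivative of $V$ along the segment is the largest value of $2\langle w-\Pi_Aw,a\rangle$ over the subspaces $A$ attaining the maximum at $w$. Let $A$ be such a subspace, of dimension $m$. Comparison with $\{0\}$ shows that $|\Pi_Aw|\le\rho_m$. Hence

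$$\langle w-\Pi_Aw,a\rangle\le\theta+\sqrt2\rho_m\le\sqrt2\,\theta\beta^m. \tag{4.19}$$

In particular, a wrong selection increases $V$ by at most $2\sqrt2\rho\le4\rho$.

Now let $i_k\in\bar S$. If $a\in A$, the left-hand side of (4.19) is zero. Otherwise, comparison with $A+\mathbb Ra\in\mathcal F$ gives

$$\frac{\langle w-\Pi_Aw,a\rangle^2}{|a-\Pi_Aa|^2}\ge\rho_{m+1}^2-\rho_m^2\ge(\rho_{m+1}-\rho_m)^2\ge\theta^2\beta^{2m}\kappa s .$$

By (4.18), $|\langle w-\Pi_Aw,a\rangle|\ge2\theta\beta^m$. In view of (4.19), this inner product is negative. So $V$ does not increase when $i_k\in\bar S$, and (4.17) follows.

*Second value.* Let $\Pi$ project onto the subspace $Z$ parallel to $F$. Put $r=\bar x_{\min}/\sqrt\kappa\le1$, so that $\rho=2\theta/r$. If $z\in Z$ and $|z|\le r$, then $\bar x+z\in F$. Thus (4.16) gives

$$\langle w^k,a_{i_k}\rangle\le\theta-2-r|\Pi w^k|,$$

and hence

$$|w^{k+1}|^2-|w^k|^2\le2\big(\theta-r|\Pi w^k|\big).$$

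If the left-hand side is positive, then $|\Pi w^{k+1}|\le\theta/r+\sqrt2\le\rho$. As in Lemma 4.1, the function (4.6) therefore does not increase when $i_k\in\bar S$. At a wrong selection it increases by at most $2\theta+2\sqrt2\rho\le4\rho$. This proves (4.17) again. ∎

Under these hypotheses, a run started at a vertex never has more than $s+B+1$ nonzero coordinates. For $k>2B/\bar x_{\min}$, the support is $\{i:N_i^k>B\}$. Note that the theorem bounds the number of wrong selections, not the time of the last one.

### 4.5. Examples

*Example 4.1 (away steps, pairwise steps, and growing weights).* On $\Delta\subset\mathbb R^5$, let

$$f(x)=\tfrac12z^2+\tfrac12(x_3^2+x_4^2)+x_5,\qquad z=x_1-x_2+2x_3-2x_4 .$$

The unique minimizer $\bar x=(\frac12,\frac12,0,0,0)^\top$ satisfies Assumption 2.1, with $\bar S=\{1,2\}$ and $S_0=\{1,2,3,4\}$. The gradient is

$$(z,\,-z,\,2z+x_3,\,-2z+x_4,\,1)^\top.$$

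By Theorem 4.3, the classic algorithm with harmonic steps identifies $\bar S$ through its vertices from every starting point. With a line-search rule it does so whenever $x_5^k$ stays positive.

Consider a point $x\ne\bar x$ with support $\bar S$, so that $z\neq0$. The Frank–Wolfe vertex is $e_3$ or $e_4$. The Frank–Wolfe direction has slope $-2|z|-z^2$, and the away direction has slope $z^2-|z|$. So both AFW and PFW, as defined in [7], add a wrong index at the next step. No infinite run of these methods identifies $\bar S$, whatever positive step sizes are used.

Such runs exist. Take $x^0\ne\bar x$ with $x_5^0=0$, and use short steps with $L>\|H\|$. Then $x_5^k=0$ for all $k$. A step toward $\bar x$ has length at most $q(x^k-\bar x)/(L\|x^k-\bar x\|)<\|x^k-\bar x\|$, so it cannot reach $\bar x$.

Finally, suppose that the classic algorithm eventually selects only $e_1$ and $e_2$. From then on,

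$$T_k|z(x^k)|\le T_k\max\{x_3^k,x_4^k\},$$

and the right-hand side is constant. But $T_kz(x^k)$ changes by $\pm\tau_k$ at each step, so the weights must be bounded. Hence $\alpha_k=2/(k+2)$ makes infinitely many wrong selections.

*Example 4.2 (the hypotheses of Theorem 4.3).* In each case below, $P=\Delta\subset\mathbb R^3$, the objective is convex with unique minimizer $e_1$, and $\nabla_1f=0$. If only $e_1$ were eventually selected, $u=(x_2,x_3)$ would tend to zero along a ray, with $\nabla_2f\ge0$ and $\nabla_3f\ge0$ at the iterates. We show that this is impossible.

(i) *Second-order growth.* Let $f=x_2^4+x_3^2/(1+x_2)$, with harmonic steps and $x_3^0>0$. On any ray with $x_3>0$, the derivative $\nabla_2f=4x_2^3-x_3^2/(1+x_2)^2$ is negative near zero.

(ii) *Second derivatives.* Let $\chi:\mathbb R\to[0,1]$ be smooth and periodic, equal to $1$ on one open interval and to $0$ on another. For $u\ne0$ put

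$$f=\tfrac12u^\top\Big[\chi\begin{pmatrix}1&-2\\-2&5\end{pmatrix}+(1-\chi)\begin{pmatrix}5&-2\\-2&1\end{pmatrix}\Big]u,\qquad\chi=\chi(\varepsilon\log\|u\|),$$

and put $f=0$ at $u=0$. For $u\ne0$, the Hessian is the bracketed matrix plus $O(\varepsilon)$. So, for small $\varepsilon>0$, $f$ is strongly convex in $u$ and has a Lipschitz gradient.

With harmonic steps and $x^0\ne e_1$, iterates on a ray visit both regimes. One regime requires $x_2\ge2x_3$, and the other requires $x_3\ge2x_2$. No ray satisfies both.

(iii) *The alternative in part* (b). Let $f=\frac12t^2+\frac12x_3^2+x_2^3$, where $t=2x_3-x_2$. Assumption 2.1 holds. Use short steps with $L=200$, starting with $t>0$.

Steps toward $e_1$ have $\alpha_k<1$ and preserve $t>0$. Steps toward $e_3$ also preserve it. A step toward $e_2$ requires $t\ge3x_2^2$. In that case

$$G_k\le t^2+x_3^2+3x_2^3+t\le6t\qquad\text{and}\qquad\|d^k\|\ge1/3,$$

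so $t$ decreases by at most $3\alpha_k\le0.81\,t$. Thus $t>0$ throughout. On any ray with $t>0$, the derivative $\nabla_2f=3x_2^2-t$ is negative near zero.

*Example 4.3 (Theorem 4.5 fails at saddle points).* On $\Delta\subset\mathbb R^6$, put

$$t=x_5-x_6,\quad p=x_1+x_2-x_3-x_4,\quad z_1=x_1-x_2+\tfrac t2,\quad z_2=x_3-x_4+\tfrac t2,$$

$$f=\tfrac12(z_1^2+z_2^2)-\tfrac18pt+x_5^2+x_6^2 .$$

Use harmonic steps from $(\frac34,\frac14,0,0,0,0)^\top$. By homogeneity we may evaluate everything at $y=(k+1)x^k$. With $\zeta=p/8-(z_1+z_2)/2$, the gradient is

$$\big(z_1-\tfrac t8,\ -z_1-\tfrac t8,\ z_2+\tfrac t8,\ -z_2+\tfrac t8,\ 2y_5-\zeta,\ 2y_6+\zeta\big)^\top .$$

The run consists of rounds $j=0,1,\dots$. Round $j$ starts with $y_5=y_6=j$, $|z_1|=\frac12$, and $z_2=0$, and proceeds as follows.

1. The vertices $e_1,e_2$ alternate and raise $p$, until $e_5$ is selected. At that moment $2j+\frac14\le p/8\le2j+1$.
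2. Now $z_2=\frac12$ and $z_1\in\{0,1\}$. If $z_1=1$, then $e_2$ is selected once.
3. The vertices $e_3,e_4$ alternate and lower $p$, until $e_6$ is selected. At that moment $-2j-\frac34\le p/8\le-2j$.
4. Now $z_1=-\frac12$ and $z_2\in\{0,-1\}$. If $z_2=-1$, then $e_3$ is selected once.

The bounds on $p$ come from comparing gradient entries at the selecting iteration and at the one before it. They also show that $e_5$ and $e_6$ cannot be selected at the other stages.

Round $j$ lasts $\Theta(j+1)$ iterations, so $p,y_5,y_6=O(\sqrt k)$. Hence $x^k$ converges to the stationary point $(\frac14,\frac14,\frac14,\frac14,0,0)^\top$, while all six vertices are selected infinitely often. No stationary point has full support, because the first four partial derivatives sum to zero and the last two sum to $2(x_5+x_6)$.

## 5. Conclusions

With harmonic steps, the classic Frank–Wolfe algorithm identifies the exact support through the vertices it selects, provided that it converges to a point satisfying the second-order sufficient condition. Strict complementarity plays no role. With line search, the same holds in those runs whose iterates fail to identify the exposed face. For quadratic objectives and harmonic steps, convergence to any local minimizer is enough for the recurrent vertices to form the support of a local minimizer.

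Two quantitative questions remain open. We do not know whether the first bound in Theorem 4.6 can be made polynomial in $s$ and $\kappa$. We also have no estimate of how often a line-search rule selects wrong vertices under the first alternative of Theorem 4.3(b).

## Appendix A. Auxiliary results

We use the following theorem of Eaves [11]: a quadratic function that is unbounded below on a polyhedron is unbounded below on some half-line contained in that polyhedron.

**Proposition A.1.** *Let $M$ be symmetric and copositive, that is, $u^\top Mu\ge0$ for all $u\ge0$. Suppose that all coordinates of $u^k$ tend to $+\infty$ and that $(u^k)^\top Mu^k\le C(1+e^\top u^k)$. Then $Mc=0$ for some $c\ge0$ with $e^\top c=1$.*

*Proof.* Put $g(u)=u^\top Mu-(C+1)e^\top u$. Then $g(u^k)\to-\infty$. So, for each $t>0$, $g$ is unbounded below on $\{u:u\ge te\}$. By Eaves's theorem there are $u_t\ge te$ and $c_t\ge0$ with $e^\top c_t=1$ such that $g$ is unbounded below on $u_t+\mathbb R_+c_t$.

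Copositivity forces $c_t^\top Mc_t=0$, and hence $2c_t^\top Mu_t<C+1$. The vector $c_t$ minimizes the form over the nonnegative orthant, so $Mc_t\ge0$. Therefore

$$t\,\|Mc_t\|_1\le c_t^\top Mu_t<(C+1)/2 .$$

Any accumulation point of $c_t$ as $t\to\infty$ has the required properties. ∎

**Proposition A.2.** *Under the hypotheses of Theorem 4.6, $(k+1)\|x^k-\bar x\|^2\le2\kappa^2$ for all $k$.*

*Proof.* Let $h(x)=f(x)-f(\bar x)-\nabla f(\bar x)^\top(x-\bar x)$. The selection rule and $\lambda_{i_k}\ge0$ give $\nabla h(x^k)^\top a_{i_k}\le0$. Strong convexity and smoothness give

$$\nabla h(x)^\top(x-\bar x)\ge h(x)+\tfrac\mu2\|x-\bar x\|^2\ge(1+1/\kappa)\,h(x).$$

Since $\|d^k\|^2\le2$, it follows that

$$h(x^{k+1})\le\Big(1-\frac{1+1/\kappa}{k+2}\Big)h(x^k)+\frac L{(k+2)^2}.$$

We have $h(x^0)\le L\le\kappa L$. If $h(x^k)\le\kappa L/(k+1)$, then

$$h(x^{k+1})\le\frac{\kappa L}{k+2}-\frac L{(k+1)(k+2)}+\frac L{(k+2)^2}\le\frac{\kappa L}{k+2}.$$

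The claim follows by induction and $h(x)\ge\frac\mu2\|x-\bar x\|^2$. ∎
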